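# A Sharp Drift Threshold for Accelerating Gradient Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodical Moving Average (PMA) optimizers speed up gradient accumulation (GA) by inserting small updates between the $K$ micro-batches of each period. We determine how much such updates can gain in high-dimensional smooth convex optimization. Consider methods without internal randomness that run for $T$ periods, move freely between periods, and drift by at most $r$ inside a period. Let $L$ be the smoothness constant, $R$ the distance to a minimizer, and $\sigma^2$ the gradient variance. For large $T$ and $r\ll R/\sqrt T$, the minimax error is

$$\min\Big\{LR^2,\frac{\sigma R}{\sqrt{KT}}\Big\}+\frac{LR^2}{(KT)^2}+\frac{LR^2}{T^2}\exp\Big(-\frac{2}{3\sqrt3}\cdot\frac{rT^{3/2}}{R}\Big),$$

up to an arbitrarily small change in the constant $2/(3\sqrt3)$ and a factor depending only on that change. Consequently, under sufficiently low noise, a speedup $S$ over optimal GA, with $1\ll S\ll K$ and $\ln S\ll T$, requires drift $(3\sqrt3+o(1))R\ln S/T^{3/2}$, and this drift suffices. The same constructions give the deterministic complexity of the ball optimization oracle with its exact leading constant, when $1\ll\ln(\Delta/\varepsilon)\ll R^2/r^2$ for initial gap $\Delta$ and accuracy $\varepsilon$.

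## 1 INTRODUCTION

Gradient accumulation evaluates $K$ micro-batch gradients at one point and then updates the parameters. Liu et al. [2025] observe that the parameters could move during this time. Their PMA optimizers take $K-1$ small steps and one large step per period, and they keep the small steps short so that the trajectory stays near that of GA. They report roughly twofold speedups. Their regret bound has the same order in $T$ as Adam's, so it does not quantify the gain.

We ask how far this design can be improved. We allow arbitrary averaging rules, arbitrary memory, and arbitrary large steps. We keep only the defining restriction: inside a period, the iterate stays within distance $r$ of one point.

The answer depends on the normalized drift

$$m=\frac{rT^{3/2}}{R}.$$

For bounded $m$, small steps improve the worst-case error by at most a constant factor. For larger $m$, the optimization error of GA can be reduced by a factor of about $e^{-\omega m}$, and no deterministic method attains a better exponent. Here

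$$\omega=\frac{2}{3\sqrt3}.$$

The improvement stops when the error reaches that of an unrestricted method with $KT$ queries.

The contributions are:

- **A lower bound with the exact exponent.** It holds for all deterministic periodic methods in high dimension when $T$ is large and $r\ll R/\sqrt T$. The drift may be measured in $\ell_\infty$, the natural norm for sign-based updates.
- **A matching method.** It uses Euclidean drift $r$, stores a constant number of vectors, and attains the optimal statistical error in expectation without logarithmic losses.
- **The exact asymptotic complexity of ball optimization.** For $1\ll\ln(\Delta/\varepsilon)\ll R^2/r^2$, the optimal deterministic number of calls is $(3+o(1))\big(R\ln(\Delta/\varepsilon)/(2r)\big)^{2/3}$. The best published bounds we know are $\Omega((R/r)^{2/3})$ and $O((R/r)^{2/3}\log(1/\varepsilon))$ [Carmon et al., 2020, 2022].

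## 2 PRELIMINARIES

### 2.1 BACKGROUND: SMOOTH STOCHASTIC CONVEX OPTIMIZATION

Unmarked norms are Euclidean, and $\mathbb B(y,s)$ is the closed Euclidean ball. The objective $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$ with $\|x^*\|\le R$. Write $\operatorname{gap}(x)=f(x)-f(x^*)$.

A query at $x$ returns $g(x,\xi)$ for a fresh independent sample $\xi$, where

$$\mathbb E\,g(x,\xi)=\nabla f(x),\qquad \mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2 .$$

### 2.2 PERIODIC METHODS

**Definition 1.** A *periodic method with $\ell_p$-drift $r$* runs for $T$ periods. In each period it chooses an arbitrary anchor $y$. It then makes at most $K$ adaptive queries at points $x$ with $\|x-y\|_p\le r$. Finally it outputs an arbitrary point $\hat x$. All choices are deterministic functions of earlier oracle answers and the problem parameters.

Define

$$\mathcal E_p(T,K,r)=\sup_d\ \inf_{\text{method}}\ \sup_{f,\,g}\ \mathbb E\operatorname{gap}(\hat x).$$

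GA with any deterministic optimizer has $r=0$. Lion-PMA without weight decay has $\ell_\infty$-drift at most its base learning rate, because each small step changes a coordinate by at most $1/K$ times that rate. AdamW-PMA fits the definition for any $r$ that bounds its displacement within a period.

### 2.3 THE TWO EXTREMES

Accelerated stochastic approximation [Lan, 2012] gives error $O(\sigma R/\sqrt{KT}+LR^2/T^2)$ when $r=0$. It gives $O(\sigma R/\sqrt{KT}+LR^2/(KT)^2)$ when $r=\infty$. At low noise, small steps can therefore save at most a factor of order $K$ in the number of periods. We determine the drift needed to realize a given part of that saving.

## 3 METHODOLOGY: CLIPPED PERIODIC ACCELERATION

### 3.1 HIGH-LEVEL IDEA

This subsection gives intuition. The proofs are in the appendices.

**Two outcomes per period.** The method keeps an iterate $x$ and an estimate $z$ of the minimizer. It places the anchor a fraction $\theta$ of the way from $x$ to $z$. The small steps then produce one of two outcomes:

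- The error bound contracts by $1-\theta$.
- The method meets a steep wall, and its budget for $\|z-x^*\|^2$ falls by about $(r/\theta)^2$.

There can be about $N=R^2\theta^2/r^2$ outcomes of the second kind. The logarithm of the error bound therefore falls by $(T-N)r\sqrt N/R$. This is largest at $N=T/3$, where it equals $\omega m$.

**The two outcomes can be kept apart.** An adversary can build a wall only when the anchor advances beyond a threshold, and otherwise concede the advance. It adjusts the threshold to its remaining budget.

Consecutive walls must become geometrically less steep, which threatens smoothness over a long run. The adversary avoids this by moving to a fresh coordinate after a bounded number of periods, which resets the steepness at small cost.

### 3.2 DETAILED DESIGN

Fix $\kappa\in(0,1/100]$ and $K\ge2$. Set

$$n=\lfloor K/2\rfloor,\qquad \tau=\frac{2\sigma}{\sqrt K},\qquad \rho=R\sqrt{3/T},$$

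$$\eta=\min\Big\{\frac{\kappa n(n+1)}{6L},\frac{R}{\tau T^{3/2}}\Big\},\qquad \eta_0=\min\Big\{\eta,\frac{\kappa}{3L}\Big\}.$$

The second entry of $\eta$ is infinite when $\sigma=0$.

#### 3.2.1 Small Update Steps

The routine $\mathrm{Inner}(y,s,\lambda,k)$, with $k\in\{1,n\}$, runs Lan's method on $\mathbb B(y,s)$. Put $W=k(k+1)/2$, $H=\kappa W/(3\lambda)$, and $u_0=w_0=y$. For $i=1,\dots,k$, with $\alpha_i=2/(i+1)$, compute

$$\tilde u_i=(1-\alpha_i)u_{i-1}+\alpha_iw_{i-1},$$

$$w_i=\operatorname{Proj}_{\mathbb B(y,s)}\Big(w_{i-1}-\frac{i\,g_i}{4H}\Big),\qquad u_i=(1-\alpha_i)u_{i-1}+\alpha_iw_i .$$

Here $g_i$ averages $n/k$ answers at $\tilde u_i$. A second, independent batch at $\tilde u_i$ gives $g_i'$. The routine returns

$$u=u_k,\qquad v=\frac1W\sum_i i\,g_i,\qquad v'=\frac1W\sum_i i\,g_i'.$$

The second average keeps the clipping below from biasing the update direction.

#### 3.2.2 Large Update Step

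**Algorithm 1.** Start with $x_0=z_0=0$ and $A_0=\eta_0$. For $t=0,\dots,T-1$:

1. Let $\lambda(\theta)=\theta^2A_t/(1-\theta)$. Choose the largest $\theta\in(0,1)$ such that $\lambda(\theta)\le\eta$ and at least one of $\lambda(\theta)\le\eta_0$ and $\theta\rho\le r$ holds.
2. Set $\lambda=\lambda(\theta)$, $A'=A_t/(1-\theta)$, $a=\theta A'$, and $y=(1-\theta)x_t+\theta z_t$.
3. Compute $(u,v,v')=\mathrm{Inner}(y,\theta\rho,\lambda,k)$, with $k=1$ if $\lambda\le\eta_0$ and $k=n$ otherwise.
4. Set $\gamma=\min\{1,\rho/(a\|v\|)\}$, with $\gamma=1$ if $v=0$. Update

$$A_{t+1}=A_t+\gamma a,\qquad x_{t+1}=\frac{(1-\gamma)A_tx_t+\gamma A'u}{A_{t+1}},\qquad z_{t+1}=\operatorname{Proj}_{\mathbb B(0,R)}(z_t-\gamma av').$$

Output $x_T$.

If $\lambda\le\eta_0$, all queries are at $y$. Otherwise they lie in $\mathbb B(y,\theta\rho)\subseteq\mathbb B(y,r)$. Thus Algorithm 1 is a periodic method with $\ell_2$-drift $r$. We call a period *clipped* if $\gamma<1$.

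## 4 THEORETICAL ANALYSIS

### 4.1 CONVERGENCE ANALYSIS

For $\beta>0$, define

$$\mathcal R(\beta)=\min\Big\{LR^2,\frac{\sigma R}{\sqrt{KT}}\Big\}+\frac{LR^2}{(KT)^2}+\frac{LR^2}{T^2}e^{-\beta m}.$$

**Theorem 1.** *For every $\alpha\in(0,\omega)$ there is $c>0$, depending only on $\alpha$, with the following property. For all $p\in[2,\infty]$, $K\ge2$, $T\ge1/c$, and $0\le r\le cR/\sqrt T$,*

$$c\,\mathcal R(\omega+\alpha)\ \le\ \mathcal E_p(T,K,r)\ \le\ c^{-1}\,\mathcal R(\omega-\alpha).$$

The upper bound is proved in Appendix A and the main lower bound in Appendix B. Appendix C completes all the proofs.

Theorem 1 identifies two situations in which small steps gain at most a constant factor over optimal GA: the noise term dominates $LR^2/T^2$, or $r=O(R/T^{3/2})$. The latter includes Lion-PMA without weight decay at any base learning rate of order $R/T^{3/2}$ or less.

To measure larger gains, let $r_S$ be the drift needed to match, in $T$ periods, what optimal GA achieves in $ST$ periods:

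$$r_S=\inf\{r:\ \mathcal E_p(T,K,r)\le\mathcal E_p(ST,K,0)\}.$$

**Corollary 1.** *Let $p\in[2,\infty]$. Suppose the integer $S$ tends to infinity, with $S=o(K)$, $\ln S=o(T)$, and $\sigma R/\sqrt{KT}=o\big(LR^2/(ST)^2\big)$. Then*

$$r_S=(3\sqrt3+o(1))\,\frac{R\ln S}{T^{3/2}}.$$

In this regime, the required drift grows only logarithmically with the speedup.

### 4.2 EXACT MINIMIZATION WITHIN A PERIOD

A *ball optimization oracle*, given $y$, returns a minimizer $u$ of $f$ on $\mathbb B(y,r)$, together with $f(u)$ and $\nabla f(u)$. It models a period with unlimited exact inner work.

Consider all differentiable convex functions with $\|x^*\|\le R$ and $\operatorname{gap}(0)\le\Delta$. Let $N_{\rm ball}$ be the least number of calls with which, in every dimension, a deterministic method guarantees gap at most $\varepsilon$.

**Theorem 2.** *If $\ln(\Delta/\varepsilon)\to\infty$ and $\ln(\Delta/\varepsilon)=o(R^2/r^2)$, then*

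$$N_{\rm ball}=(3+o(1))\Big(\frac{R\ln(\Delta/\varepsilon)}{2r}\Big)^{2/3}.$$

Some upper restriction on $\ln(\Delta/\varepsilon)$ is necessary, because $\lceil R^2/r^2\rceil$ calls find an exact minimizer [Gruntkowska et al., 2025, Theorem 8.1].

### 4.3 RESOURCE OVERHEAD ANALYSIS

Algorithm 1 makes at most $K$ queries per period and stores a constant number of vectors. Each query requires $O(d)$ additional arithmetic. The lower bound places no restriction on memory or computation.

## 5 RELATED WORK

**Accumulation and Minibatching.** The schedule of small and large steps is from Liu et al. [2025]. Our inner routine is the method of Lan [2012], and we use its averaged linearizations as an accuracy certificate in the sense of Nemirovski et al. [2010]. Woodworth et al. [2021] study rounds of $K$ local steps, with a restriction on communication rather than displacement.

**Ball Acceleration.** The closest work is that of Carmon et al. [2020], who accelerate a ball oracle using the framework of Monteiro and Svaiter [2013]. Carmon et al. [2022] obtain $O((R/r)^{2/3}\log(1/\varepsilon))$ calls through momentum damping. Step 4 of Algorithm 1 uses their damping. Charging damped steps to a distance potential also appears there and in Carmon et al. [2024].

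Stochastic ball methods for Lipschitz objectives attain their guarantees up to polylogarithmic factors [Asi et al., 2021; Carmon et al., 2023, 2024]. Our analysis has no such factors and optimizes the share of damped periods. For the unaccelerated ball iteration, Richtárik and Li [2026] prove the rate $\exp(-2T^2r^2/R^2)$.

**Lower Bounds.** Resisting oracles go back to Nemirovski and Yudin [1983], and local smoothing of their hard functions is used by Guzmán and Nemirovski [2015]. The $\Omega((R/r)^{2/3})$ bound of Carmon et al. [2020] uses Nemirovski's fixed chain of affine functions. It covers randomized methods and a stronger local oracle, but does not grow as the accuracy increases. Our adversary chooses between a wall and a concession in every period, and this choice produces the exact constant.

## 6 CONCLUSION

For deterministic methods on high-dimensional smooth convex problems, with $r\ll R/\sqrt T$, the value of small steps is governed by $rT^{3/2}/R$. The optimal exponent is $2/(3\sqrt3)$ times this quantity. Neither a different averaging rule nor exact minimization inside each period improves it.

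## LIMITATIONS

The exact constant is proved for methods without internal randomness, and we do not know whether randomization improves it. The multiplicative constants in Theorem 1 deteriorate as $\alpha\to0$. The results concern convex worst cases, so they neither confirm nor refute an empirical twofold speedup on language models. Algorithm 1 requires the problem parameters.

## A PROOF OF THE UPPER BOUND

**Proposition 1.** *For $T\ge1/\kappa$, $K\ge2$, and $r\ge0$, Algorithm 1 satisfies*

$$\mathbb E\operatorname{gap}(x_T)\le\frac{C}{\kappa^3}\Big(\frac{\sigma R}{\sqrt{KT}}+\frac{LR^2}{(KT)^2}+\frac{LR^2}{T^2}e^{-(1-12\kappa)\omega m}\Big),$$

*where $C$ is an absolute constant.*

We first analyze the small steps. Define

$$\ell_i(x)=f(\tilde u_i)+\langle\nabla f(\tilde u_i),x-\tilde u_i\rangle,\qquad \ell=\frac1W\sum_i i\,\ell_i,\qquad \bar v=\nabla\ell .$$

By convexity, $\ell\le f$.

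**Lemma 1.** *Suppose $H\ge L$. There is a random variable $\nu\ge0$ such that*

$$f(u)\le\ell(y)-s\|v\|+\frac{\kappa s^2}{\lambda}+\frac{\lambda\nu}{\kappa}.$$

*Conditionally on earlier periods, $\mathbb E\nu\le2\tau^2$ and $\mathbb E\|v-\bar v\|^2\le\tau^2$. Conditionally also on the first batches of the current period, $\mathbb Ev'=\bar v$ and $\mathbb E\|v'-\bar v\|^2\le\tau^2$.*

*Proof.* Put $W_i=i(i+1)/2$, $d_i=w_i-w_{i-1}$, and $\xi_i=g_i-\nabla f(\tilde u_i)$. Since $u_i-\tilde u_i=\alpha_id_i$ and $W_i\alpha_i^2\le2$, smoothness and convexity give

$$W_if(u_i)\le W_{i-1}f(u_{i-1})+i\,\ell_i(w_i)+H\|d_i\|^2 .$$

For $x\in\mathbb B(y,s)$, write

$$\ell_i(w_i)=\ell_i(y)+\langle g_i,x-y\rangle+\langle g_i,w_i-x\rangle-\langle\xi_i,d_i\rangle-\langle\xi_i,w_{i-1}-y\rangle .$$

The projection inequality and Young's inequality give

$$i\langle g_i,w_i-x\rangle\le2H\big(\|w_{i-1}-x\|^2-\|w_i-x\|^2-\|d_i\|^2\big),$$

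$$-i\langle\xi_i,d_i\rangle\le H\|d_i\|^2+\frac{i^2\|\xi_i\|^2}{4H}.$$

Sum over $i$, taking $x=y-sv/\|v\|$, or $x=y$ if $v=0$. Let $X=\sum_i i\langle\xi_i,w_{i-1}-y\rangle$, and use $-X\le Hs^2+X^2/(4Hs^2)$. We obtain

$$f(u)\le\ell(y)-s\|v\|+\frac{3Hs^2}{W}+\frac{W}{4H}\nu,\qquad \nu=\frac{\sum_i i^2\|\xi_i\|^2+X^2/s^2}{W^2}.$$

Substituting $H=\kappa W/(3\lambda)$ gives the stated inequality.

The $\xi_i$ are martingale differences with second moments at most $k\sigma^2/n$. The errors of the second batches satisfy the same bound, conditionally on the first batches. All the moment bounds now follow from $\|w_{i-1}-y\|\le s$ and

$$\frac{k\sigma^2}{n}\cdot\frac{\sum_i i^2}{W^2}\le\frac{4\sigma^2}{3n}\le\tau^2 .\qquad\square$$

The choices of $\eta_0$ and $\eta$ ensure $H\ge L$ in both cases of Step 3.

Next we analyze a large step, using the potential

$$\Phi_t=A_t\operatorname{gap}(x_t)+\tfrac12\|z_t-x^*\|^2 .$$

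Let $\chi=\gamma a\|v\|$. Then $\chi\le\rho$, with equality in a clipped period.

**Lemma 2.** *Suppose $\ell\le f$ is affine with gradient $\bar v$, and $f(u)\le\ell(y)-\theta\rho\|v\|+E/A'$. Then*

$$\Phi_{t+1}\le\Phi_t-\rho\chi+\gamma E+\tfrac12\gamma^2a^2\|v'\|^2+D_t,\qquad D_t=\gamma a\langle\bar v-v',z_t-x^*\rangle .$$

*Proof.* We have

$$A'\ell(y)=A_t\ell(x_t)+a\ell(z_t)\le A_tf(x_t)+af(x^*)+a\langle\bar v,z_t-x^*\rangle .$$

Convexity at $x_{t+1}$ and the identity $A'\theta=a$ therefore give

$$A_{t+1}\operatorname{gap}(x_{t+1})\le A_t\operatorname{gap}(x_t)+\gamma a\langle\bar v,z_t-x^*\rangle-\rho\chi+\gamma E .$$

Add the projection bound

$$\tfrac12\|z_{t+1}-x^*\|^2\le\tfrac12\|z_t-x^*\|^2-\gamma a\langle v',z_t-x^*\rangle+\tfrac12\gamma^2a^2\|v'\|^2 .\qquad\square$$

*Proof of Proposition 1.* Since $\lambda=\theta^2A'=a^2/A'$, Lemma 1 allows $E=\kappa\rho^2+a^2\nu/\kappa$ in Lemma 2. Moreover,

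$$\tfrac12\gamma^2a^2\|v'\|^2\le\tfrac{1+\kappa}{2}\chi^2+\frac{\gamma a^2}{\kappa}\|v'-v\|^2 .$$

Set $Q_t=\gamma a^2(\nu+\|v'-v\|^2)/\kappa$. Using $\chi\le\rho$, we get

$$\Phi_{t+1}\le\Phi_t+\kappa\rho^2-\tfrac{1-\kappa}{2}\rho^2\,\mathbf 1\{\gamma<1\}+Q_t+D_t .$$

Let $N_c$ count the clipped periods, and define

$$Z=\sum_tQ_t+\frac{(\sum_tD_t)^2}{4\kappa R^2}.$$

We have $\Phi_0\le(1+\kappa)R^2/2$ and $\rho^2=3R^2/T$. Young's inequality gives $\sum_tD_t\le\kappa R^2+(\sum_tD_t)^2/(4\kappa R^2)$. Hence

$$\Phi_T\le R^2\Big(\frac{1+9\kappa}{2}-\frac{3(1-\kappa)N_c}{2T}\Big)+Z .$$

The bracket is at most $1$, and it is nonpositive when $N_c\ge(1/3+4\kappa)T$. Thus

$$\operatorname{gap}(x_T)\le\frac{R^2}{A_T}\mathbf 1\{N_c<(1/3+4\kappa)T\}+\frac{Z}{A_T}.\tag{1}$$

**The noise term.** The sequence $A_t$ is nondecreasing, and $A_{t+1}\ge\gamma A'$. Lemma 1 and $\|z_t-x^*\|\le2R$ give

$$\mathbb E\frac{Q_t}{A_{t+1}}\le\frac{4\eta\tau^2}{\kappa},\qquad \mathbb E\frac{D_t^2}{A_{t+1}}\le4R^2\eta\tau^2 .$$

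Given earlier periods and the first batches of period $t$, the value $A_{t+1}$ is fixed and $D_t$ has mean zero. Therefore

$$\mathbb E\frac{(\sum_{i\le t}D_i)^2}{A_{t+1}}\le\mathbb E\frac{(\sum_{i<t}D_i)^2}{A_t}+\mathbb E\frac{D_t^2}{A_{t+1}} .$$

Summing yields $\mathbb E[Z/A_T]\le5T\eta\tau^2/\kappa$.

**Growth of $A_t$.** Step 1 ensures $\lambda\ge\eta_0$. It also ensures $\theta\ge r/\rho$ whenever $\lambda<\eta$. In an unclipped period,

$$\sqrt{A_{t+1}}-\sqrt{A_t}\ge\frac{a}{2\sqrt{A'}}=\frac{\sqrt\lambda}{2},\qquad A_{t+1}\ge e^{\theta}A_t .$$

Let $J=\lceil\kappa T\rceil\le2\kappa T$. On the event in (1), more than $(2/3-4\kappa)T$ periods are unclipped. After the first $J$ of them, $A_t\ge\eta_0J^2/4$.

If at least $J$ of the remaining unclipped periods have $\lambda=\eta$, then $A_T\ge\eta J^2/4$. Otherwise at least $(2/3-8\kappa)T$ of them have $\theta\ge r/\rho$, and

$$A_T\ge\frac{\eta_0J^2}{4}\,e^{(1-12\kappa)\omega m}.$$

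Substituting into (1) gives

$$\mathbb E\operatorname{gap}(x_T)\le\frac{4R^2}{\kappa^2T^2}\Big(\frac1\eta+\frac{e^{-(1-12\kappa)\omega m}}{\eta_0}\Big)+\frac{5T\eta\tau^2}{\kappa}.$$

The proposition follows from $1/\eta_0\le1/\eta+3L/\kappa$, the definition of $\eta$, and $n\ge K/3$. $\square$

## B PROOF OF THE LOWER BOUND

**Proposition 2.** *Fix $\kappa\in(0,1/100]$. There are $c_0,c_1>0$, depending only on $\kappa$, with the following property. Suppose $K\ge1$, $T\ge1/c_0$, and $R/T^{3/2}\le r\le c_0R/\sqrt T$. Put $\Lambda_0=c_1LR^2/T^2$.*

*In a dimension $d=O(KT^4/\kappa^2)$, for every periodic method with $\ell_\infty$-drift $r$, there is an $L$-smooth convex function with $\|x^*\|\le R$ and $\operatorname{gap}(0)\le\Lambda_0$ on which*

$$\operatorname{gap}(\hat x)\ge\Lambda_0\exp(-e^{25\kappa}\omega m).$$

*This holds with exact values and gradients, and even if each period also includes a ball-oracle call at its anchor.*

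### B.1 THE CONSTRUCTION

Treat the output as the anchor and only query of an additional period. There are then $N=T+1$ periods. Set

$$\mu_0=e^{14\kappa}\omega\frac{rN^{3/2}}{R},\qquad b=\frac{Nr}{\kappa\mu_0},\qquad \delta=\frac{\kappa r}{4},\qquad \zeta=\frac{r+\delta}{b}\le\frac{2\kappa\mu_0}{N},$$

$$B=\lceil\kappa^{-3}\rceil,\qquad M=(2/\kappa)^B,\qquad c_1=\frac{\kappa^2}{12M},\qquad G=\frac{\Lambda_0M\sqrt N}{\kappa R}.$$

Take $c_0$ small enough that $T\ge B$ and $\delta\le R$. The assumption $r\ge R/T^{3/2}$ implies $2G/L\le\delta$.

The adversary adds affine pieces over time. Let $h_t$ be the maximum of $0$, the function $2G(\|x\|-R)$, and all pieces added through period $t$. Queries in period $t$ are answered using the Moreau envelope

$$f_t(x)=\min_u\Big\{h_t(u)+\frac L2\|u-x\|^2\Big\}.$$

A ball-oracle call returns a minimizer of $f_t$ on the ball, and this point is recorded as a query. The final objective is $f=f_N$.

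Let $U_t$ be the union of the balls $\mathbb B(x,\delta)$ over the queries $x$ of period $t$ with $\|x\|\le4R$. A coordinate is *fresh* if it is unused and has magnitude at most $\delta$ at all such queries from earlier periods. It then has magnitude at most $2\delta$ on every earlier $U_t$.

Each such query excludes at most $16R^2/\delta^2\le256T^3/\kappa^2$ coordinates, and at most $2N$ coordinates are ever used. Fresh coordinates therefore exist in the stated dimension.

The adversary maintains an allowance $\mu$, initially $\mu_0$, and a vector $z$, initially $0$. It groups the periods into blocks of length $B$, with the last block possibly shorter.

**Starting a block.** In the first block, set $\Lambda=\Lambda_0$. In each later block, replace $\Lambda$ by $\Lambda(1-F)(1-\zeta)$, where $F$ is the final frontier of the preceding block.

Choose a fresh coordinate $i$, and put $\pi(x)=x_i/b$ and $z_i=b$. Reset the frontier to $F=\zeta$. Add the *floor*

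$$\Lambda(1-\pi(x)).$$

**Playing period $t$.** Let $l\in\{1,\dots,B\}$ be the position of the period in its block. With $j_0=\lceil\kappa N\rceil$, define

$$j=N+j_0+1-t,\qquad \theta_t=\mu\big(1-(1-1/j)^{3/2}\big),$$

$$\rho_t=\frac{(1+\kappa)^2r}{\theta_t},\qquad M_t=(2/\kappa)^{B+1-l}.$$

After seeing the anchor $y$, the adversary takes one of two actions.

- **Concede** if $\pi(y)\le F+\theta_t+\zeta$. Increase $F$ by $\theta_t+2\zeta$, and decrease $\mu$ by $\theta_t$.
- **Build a wall** otherwise. Choose a fresh coordinate, and let $e$ be its unit vector, signed so that $\langle e,y\rangle\le0$. Add $\rho_te$ to $z$, and add the piece

$$\Lambda\Big[1-\pi(x)+M_t\Big(\pi(x)-F-\frac{\langle e,x\rangle+2\delta}{\rho_t}\Big)\Big].\tag{2}$$

The allowance stays positive, and $\theta_t\le3\mu_0/(2\kappa N)$. Also $\mu_0/N\le r\sqrt N/R\le2c_0$. Decreasing $c_0$ if necessary, we have throughout

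$$F\le\zeta+B\Big(\frac{3\mu_0}{2\kappa N}+2\zeta\Big)\le\kappa .\tag{3}$$

### B.2 ADMISSIBILITY

**Lemma 3.** *The final vector $z$ satisfies $\|z\|\le R$. Every affine piece is $G$-Lipschitz, is nonpositive at $z$, and is at most $\Lambda_0$ at the origin.*

*Proof.* Track the quantity $j^3/\mu^2$ as $j$ decreases by one in each period. A concession leaves it unchanged, because $\mu$ is multiplied by $(1-1/j)^{3/2}$. A wall decreases it by at least $3(j-1)^2/\mu^2$.

Convexity of $x^{3/2}$ gives $\theta_t\ge\frac{3\mu}{2j}(1-1/j)^{1/2}$. Since $\omega^2=4/27$, it follows that

$$\theta_t^{-2}\le\omega^2\Big(\frac{j}{j-1}\Big)^3\,\frac{3(j-1)^2}{\mu^2}.$$

We have $j-1\ge j_0\ge1/\kappa$ and $j_0\le2\kappa N$. Telescoping therefore gives

$$\sum_{\text{walls}}\rho_t^2\le(1+\kappa)^7(1+2\kappa)^3\,\omega^2\frac{r^2N^3}{\mu_0^2}\le e^{13\kappa}\omega^2\frac{r^2N^3}{\mu_0^2}.$$

The floors contribute $\lceil N/B\rceil b^2\le2\kappa r^2N^3/\mu_0^2$ to $\|z\|^2$. All chosen coordinates are distinct, so

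$$\|z\|^2\le e^{27\kappa}\omega^2\frac{r^2N^3}{\mu_0^2}\le R^2 .$$

At $z$, we have $\pi=1$ for every block and $\langle e,z\rangle=\rho_t$ for every wall. Thus floors vanish there and walls are negative. At the origin, every piece is at most its level $\Lambda\le\Lambda_0$.

Finally, every gradient has norm at most $\Lambda_0M(1/b+\max_t1/\rho_t)$. Since $e^{14\kappa}\omega<1/2$,

$$\frac1b\le\frac{\kappa\sqrt N}{R},\qquad \frac1{\rho_t}\le\frac{3\sqrt N}{4\kappa R}.$$

The gradient norm is therefore at most $G$. $\square$

Each $h_t$ is consequently convex, nonnegative, $2G$-Lipschitz, and zero at $z$. Its envelope $f_t$ is convex, $L$-smooth, nonnegative, and zero at $z$. Moreover, $f(0)\le h_N(0)\le\Lambda_0$.

The minimizer $u$ defining $f_t(x)$ satisfies $L(x-u)\in\partial h_t(u)$. Hence it lies within $2G/L\le\delta$ of $x$. It follows that $f_t(x)$ and $\nabla f_t(x)=L(x-u)$ are determined by $h_t$ on $\mathbb B(x,\delta)$, and that

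$$f_t(x)\ge\min_{\mathbb B(x,\delta)}h_t .\tag{4}$$

### B.3 CONSISTENCY

Let $\Lambda_t$ and $F_t$ be the level and frontier at the end of period $t$.

**Lemma 4.** *On $U_t$, we have $h_N=h_t\ge\Lambda_t(1-F_t)$.*

*Proof.* On $U_t$, the function $\pi$ differs from $\pi(y)$ by at most $\zeta$. By freshness, every later wall has $\langle e,x\rangle+2\delta\ge0$ there. The frontier never decreases within a block. A wall added at a later time $t'$ in the same block is therefore at most

$$\Lambda_t\big[1-\pi+M_{t'}(\pi-F_t)\big]\quad\text{on }U_t.\tag{5}$$

Suppose period $t$ is a concession. Then $\pi\le F_t$ on $U_t$. The current floor dominates (5) and is at least $\Lambda_t(1-F_t)$.

Suppose instead that period $t$ builds a wall. On $U_t$, we have $X:=\pi-F_t>\theta_t$. For the direction $e$ of this wall,

$$\frac{\langle e,x\rangle+2\delta}{\rho_t}\le\frac{r+3\delta}{\rho_t}\le\frac{\theta_t}{1+\kappa}.$$

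The piece (2) is thus at least $\Lambda_t[1-\pi+\kappa M_tX/2]$. Since $\kappa M_t/2\ge M_{t'}$, it dominates (5). Since $\kappa M_t/2\ge1$, it is at least $\Lambda_t(1-F_t)$.

It remains to consider a later block, with level $\Lambda'$ and progress function $\pi'$. Freshness gives $|\pi'|\le2\delta/b\le\zeta$ on $U_t$. The frontier of that block is always at least $\zeta$, so its walls lie below its floor on $U_t$. That floor is at most

$$\Lambda'(1+\zeta)\le\Lambda_t(1-F_t)(1-\zeta)(1+\zeta)\le\Lambda_t(1-F_t).$$

Thus no later piece exceeds $h_t$ on $U_t$. $\square$

*Proof of Proposition 2.* If $\|u\|\ge3R$, Lemma 3 bounds every affine piece by

$$G(\|u\|+R)\le2G(\|u\|-R).$$

So for a query $x$ with $\|x\|>4R$, all the functions $h_t$ agree on $\mathbb B(x,\delta)$ and are at least $4GR\ge\Lambda_0$ there. Lemma 4 covers all other queries.

Every answer is therefore the value and gradient of the final function $f$. A returned ball minimizer remains a minimizer, because $f\ge f_t$ everywhere, with equality at that point. Since the method is deterministic, running it on $f$ reproduces the constructed transcript.

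By (4) and Lemma 4, the output satisfies $\operatorname{gap}(\hat x)\ge\Lambda_N(1-F_N)$. The thresholds of all concessions sum to at most $\mu_0$. Summing the final frontiers over blocks gives

$$\sum_{\text{blocks}}(F+\zeta)\le\mu_0+4\zeta N\le(1+8\kappa)\mu_0 .$$

Use (3) and the inequality $1-x\ge e^{-x/(1-\kappa)}$ for $0\le x\le\kappa$. We conclude that

$$\operatorname{gap}(\hat x)\ge\Lambda_0\exp\Big(-\frac{1+8\kappa}{1-\kappa}\mu_0\Big)\ge\Lambda_0\exp(-e^{25\kappa}\omega m).\qquad\square$$

## C PROOFS OF THE MAIN RESULTS

*Proof of Theorem 1.* Choose $\kappa$ so that $12\kappa\omega\le\alpha$ and $e^{25\kappa}\omega\le\omega+\alpha$. For $p\ge2$, we have $\|\cdot\|_\infty\le\|\cdot\|_p\le\|\cdot\|_2$, so both propositions apply to $\ell_p$-drift.

The upper bound follows from Proposition 1. When the noise term exceeds $LR^2$, we output $0$ instead, whose gap is at most $LR^2/2$.

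For the lower bound, it suffices to treat the three terms separately.

- **The drift term.** Apply Proposition 2. An exact oracle is admissible for every $\sigma$. If $r<R/T^{3/2}$, enlarge the permitted drift to $R/T^{3/2}$, which loses only a constant factor.

- **The query term.** Regard the method as having $KT$ periods, each with one query and zero drift. The preceding case gives $\Omega(LR^2/(KT)^2)$.

- **The noise term.** Suppose $\sigma>0$. In one dimension, take $f_\pm(x)=\frac q2(x\mp R)^2$ with $q=\min\{L,\sigma/(2R\sqrt{KT})\}$, and add Gaussian gradient noise of variance $\sigma^2$. The two transcript laws have Kullback–Leibler divergence at most $KT(2qR)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the two functions, the output is therefore at distance at least $R$ from the minimizer with probability at least $1/4$. The expected gap is then at least $qR^2/8$. $\square$

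*Proof of Corollary 1.* Theorem 1 with $r=0$ gives $\mathcal E_p(ST,K,0)=\Theta(LR^2/(ST)^2)$.

Fix $a>0$ and take $r=aR\ln S/T^{3/2}$. Then $r\sqrt T/R\to0$, so Theorem 1 applies for every fixed $\alpha$. Its first two terms are $o(LR^2/(ST)^2)$, and its third term is $LR^2T^{-2}S^{-a(\omega\pm\alpha)}$.

For sufficiently small $\alpha$, the target error is eventually attained if $a>2/\omega$ and eventually missed if $a<2/\omega$. Since $\mathcal E_p$ is nonincreasing in $r$ and $2/\omega=3\sqrt3$, the claim follows. $\square$

*Proof of Theorem 2.* Fix $a_0>0$ and set

$$T=\Big\lfloor3a_0\Big(\frac{R\ln(\Delta/\varepsilon)}{2r}\Big)^{2/3}\Big\rfloor .$$

The hypotheses give $T\to\infty$, $r\sqrt T/R\to0$, and $\omega m=(a_0^{3/2}+o(1))\ln(\Delta/\varepsilon)$.

Suppose $a_0<1$. Apply Proposition 2 with $L$ chosen so that $\Lambda_0=\Delta$. For sufficiently small $\kappa$, the resulting gap exceeds $\varepsilon$, so $T$ calls do not suffice.

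Suppose $a_0>1$. Run the large steps of Algorithm 1 with $A_0=\kappa R^2/(2\Delta)$ and the constant value $\theta=r/\rho<1$. Let $u$ be the ball minimizer, let $v=v'=\nabla f(u)$, and let $\ell$ be the tangent of $f$ at $u$.

Optimality on the ball gives $f(u)=\ell(y)-r\|v\|$. Lemma 2 therefore applies with $E=D_t=0$, and yields

$$\Phi_{t+1}\le\Phi_t-\rho\chi+\tfrac12\chi^2\le\Phi_t-\tfrac12\rho^2\,\mathbf 1\{\gamma<1\}.$$

Since $\Phi_0\le(1+\kappa)R^2/2$, at most $(1+\kappa)T/3$ periods are clipped. Every other period multiplies $A_t$ by at least $e^{r/\rho}$. Hence

$$\operatorname{gap}(x_T)\le\frac{\Phi_0}{A_T}\le\frac{2\Delta}{\kappa}\,e^{-(1-\kappa/2)\omega m}.$$

For a sufficiently small fixed $\kappa$, this is eventually at most $\varepsilon$. Letting $a_0$ approach $1$ from both sides completes the proof. $\square$
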